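# Sharp Characterization of the KL Price of a Policy Class for PAC-Bayesian Offline Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for off-policy learning (OPL) certify policies written as posterior mixtures, and they charge for the KL divergence from a prior. Every policy is such a mixture, but this fact does not tell us how large the charge must be. We determine it for policies that apply a link function to linear scores. The *KL price* of a class is the smallest KL budget, over all hypothesis spaces and priors, with which mixtures compete with the whole class. Up to factors depending only on the number of actions and the exploration rate, it equals an integral of Gaussian channel capacities. The price is bounded in the dimension $d$ exactly when the link lies in the Besov space $B^2_{\infty,1}$. With two actions and uniform exploration, it is bounded for softmax, of order $\log d$ for 1.5-entmax, and of order $\sqrt d$ for sparsemax. For links of smoothness $s<2$, the best dimension-free PAC-Bayesian oracle inequality of the usual form has rate $n^{-s/(s+2)}$.

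## 1 Introduction

In offline contextual bandits, a policy is learned from interactions collected by another policy. Pessimistic methods do this by minimizing an upper bound on the risk, usually built from regularized importance weights (IWs). PAC-Bayes theory supplies many of the tightest such bounds [Sakhi et al., 2023, 2024; Gabbianelli et al., 2024].

Aouali et al. [2024] give one PAC-Bayesian bound for a large family of IW regularizations. When the regularization is linear, their bound becomes a certificate for any policy that is a posterior mixture of deterministic policies. They regard this requirement as mild, since every policy has that form [Sakhi et al., 2023]. However, the certificate also contains the KL divergence between the posterior and a prior, and the prior must be fixed before the policy is chosen.

This raises a question: **given the class of policies that we want to deploy, how small can that divergence be made?** The hypothesis space, the prior and the posteriors are all free, so a calculation with Gaussian posteriors cannot settle it.

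We answer the question for policies that apply an arbitrary uniformly continuous link to linear scores and explore at a positive rate. Our upper and lower bounds match in the link, the dimension and the radius of the class, and they cover both exact and approximate competition. To our knowledge, neither a general lower bound nor a necessary and sufficient condition for a dimension-free price was known.

Section 2 sets up the problem and Section 3 reviews earlier approaches. Section 4 states the characterization and its consequences for pessimism. Section 5 applies it to common links and IW regularizations. All proofs are in Appendix B.

## 2 Background

### 2.1 Offline Contextual Bandits

An *environment* is a joint law of a context $x$ and a cost vector $c\in[-1,0]^K$. A policy $\pi$ maps contexts to the simplex $\Delta_K$, and its risk is $R(\pi)=\mathbb E\sum_a\pi(a|x)c(a)$. The logged data $S=(x_i,a_i,c_i)_{i\in[n]}$ are i.i.d., with actions drawn from a logging policy $\pi_0$.

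We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|v\|_{\rm tv}=\frac12\sum_a|v_a|$. For an $\mathbb R^K$-valued function, including a policy, $\|\cdot\|$ is the supremum of $\|\cdot\|_{\rm tv}$ over its domain.

### 2.2 Score-Based Policies

A context is a pair $x=(b,\phi)$ with $b\in\mathbb R^K$, $\phi\in\mathbb R^d$ and $|\phi|\le1$. The vector $b$ holds reference scores, such as those of the logging model, and $\phi$ holds features. A *link* is a uniformly continuous map $F:\mathbb R^K\to\Delta_K$. For a radius $B>0$, it defines the class

$$\pi_\theta(\cdot|x)=F(b+\theta\phi),\qquad \theta\in\mathbb R^{K\times d},\quad|\theta|\le B .$$

The link is *$\eta$-exploring* if $F_a\ge\eta/K$ for all $a$, where $\eta\in(0,1]$. Mixing any link with the uniform policy makes it exploring.

## 3 From Posteriors to Deployed Policies

**The Use of Mixture Policies.** Let $\pi_{\mathbb Q}$ be a mixture of deterministic policies under a posterior $\mathbb Q$, and write $\mathrm{KL}=D_{\rm KL}(\mathbb Q\|\mathbb P)$ for a fixed prior $\mathbb P$. For a linearly regularized estimator $\hat R$ and fixed $\lambda>0$, Aouali et al. [2024, Corollary 2] show that with probability at least $1-\delta$, for all $\mathbb Q$,

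$$|R(\pi_{\mathbb Q})-\hat R(\pi_{\mathbb Q},S)|\le\sqrt{\frac{\mathrm{KL}+\log\frac{4\sqrt n}\delta}{2n}}+B_n(\pi_{\mathbb Q})+\frac{\mathrm{KL}+\log\frac4\delta}{n\lambda}+\frac\lambda2\bar V_n(\pi_{\mathbb Q}).\tag{1}$$

The bias term $B_n$ and the variance term $\bar V_n$ depend on $\mathbb Q$ only through $\pi_{\mathbb Q}$. Thus the divergence is the only term affected by how a policy is represented. The same holds for the bounds of Gabbianelli et al. [2024] and Sakhi et al. [2024].

**The Use of Gaussian Smoothing.** London and Sandler [2019] perturb the softmax parameter with Gaussian noise and compare the resulting mixture with the unperturbed policy. For a link of smoothness $s\le2$, noise of scale $t$ gives a bias of order $t^s$ and a divergence of order $t^{-2}$. Balancing them gives the dimension-free rate $n^{-s/(2s+2)}$. Derandomization results for smooth predictors [Banerjee et al., 2020; Lemire Paquin et al., 2026] also start from a given perturbation and control the gap that it creates.

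**The Use of Impossibility Results.** Livni and Moran [2020] show that PAC-Bayes bounds with a distribution-independent prior cannot explain the learnability of thresholds. Their class is discontinuous, and their result does not quantify the effect of smoothness.

**Our Approach.** We optimize over all representations. The upper bound uses posteriors that mix many noise scales, with base policies that cancel the smoothing bias. The lower bound shows that no other construction improves on its order.

## 4 Theoretical Analysis

### 4.1 The KL Price

A *model* consists of a probability space $(\mathcal H,\mathbb P)$ and base policies $(\pi_h)_{h\in\mathcal H}$, jointly measurable in $h$ and $x$. A posterior $\mathbb Q$ defines $\pi_{\mathbb Q}=\mathbb E_{h\sim\mathbb Q}[\pi_h]$. We allow stochastic base policies. Appending an independent uniform variable to $h$ makes them deterministic without changing the divergence.

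For $\varepsilon\ge0$, the **KL price** $\kappa_\varepsilon$ is the infimum of the numbers $k$ for which some model has the following property: for every environment and every $|\theta|\le B$, there is a posterior with

$$D_{\rm KL}(\mathbb Q\|\mathbb P)\le k\qquad\text{and}\qquad R(\pi_{\mathbb Q})\le R(\pi_\theta)+\varepsilon .$$

The posterior may depend on the environment and need not resemble $\pi_\theta$. This freedom gives no advantage in the worst case.

**Lemma 1.** *Fix a model and a policy $\pi$. Let $\varphi(k)=\gamma k$ with $\gamma>0$, or let $\varphi$ be $0$ on an interval $[0,k_0]$ and $+\infty$ beyond it. Then*

$$\sup_{\rm env}\inf_{\mathbb Q}\big\{R(\pi_{\mathbb Q})-R(\pi)+\varphi(\mathrm{KL})\big\}=\min_{\mathbb Q}\big\{\|\pi_{\mathbb Q}-\pi\|+\varphi(\mathrm{KL})\big\}.$$

Hence $\kappa_\varepsilon$ is also the infimum budget with which every $\pi_\theta$ is within $\varepsilon$ of a mixture. In particular, $\kappa_0$ is the price of exact representation.

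### 4.2 Characterization of the Price

Let $G_tf(u)=\mathbb Ef(u+tZ)$ with $Z\sim\mathcal N(0,I_K)$. Define

$$D_t=(I-G_t)^2=I-2G_t+G_{\sqrt2t},\qquad \omega(t)=\sup_{0\le r\le t}\|D_rF\|,\qquad \sigma(u)=\sup\{t:\omega(t)\le u\}.$$

The modulus $\omega$ is the bias of Gaussian smoothing after one step of Richardson extrapolation, and $\sigma(u)$ is the largest noise scale compatible with bias $u$. The function $\omega$ is continuous and nondecreasing, with $\omega(0)=0$ and $\omega\le2$.

The capacity of the Gaussian channel that adds noise of scale $t$ to $\theta$, under power $B^2$, is

$$\mathsf C(t)=\frac{dK}2\log\Big(1+\frac{B^2}{dKt^2}\Big),\qquad\mathsf C(\infty)=0 .$$

Our complexity measure integrates this capacity over the bias:

$$J_\varepsilon=\int_\varepsilon^2\mathsf C(\sigma(u))\,\mathrm du=\int_0^\infty(\omega(t)-\varepsilon)_+\,\frac{dKB^2}{dKt^2+B^2}\,\frac{\mathrm dt}t .\tag{2}$$

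The two integrals agree by Fubini's theorem, since $t>\sigma(u)$ exactly when $\omega(t)>u$.

**Theorem 2.** *There is a universal constant $C$ such that the following hold for every link, every $K\ge2$ and every $B>0$.*

*(a) If $d\ge20$ and $\varepsilon\ge0$, then*
$$1+\kappa_\varepsilon\ \ge\ \frac{J_{4\varepsilon}}{CK}.$$

*(b) If $F$ is $\eta$-exploring and $0\le\varepsilon\le\eta/(9K)$, then for every $d$,*
$$\kappa_\varepsilon\ \le\ \frac{34K}\eta\,J_{\varepsilon/4}.$$

For an exploring link and $d\ge20$, we obtain $1+\kappa_0\asymp1+J_0$, with constants depending only on $K$ and $\eta$. They do not otherwise depend on $F$, and they do not depend on $d$ or $B$.

**Corollary 3.** *Let $F$ be exploring and fix $B>0$.*

1. *For each $d\ge20$, $\kappa_0$ is finite if and only if $\int_0^1\omega(t)\,t^{-1}\,\mathrm dt<\infty$.*
2. *$\sup_d\kappa_0$ is finite if and only if $\int_0^1\omega(t)\,t^{-3}\,\mathrm dt<\infty$.*

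The second condition is the Gaussian-semigroup description of the Besov space $B^2_{\infty,1}$ [Triebel, 1992]. A Hölder-continuous second derivative is sufficient for it, whereas a Lipschitz first derivative is not.

For $0<s\le2$, say that $F$ has *order $s$* if $\omega(t)\asymp t^s$ as $t\to0$. Say that it has *order above 2* if it is nonconstant and $\omega(t)=O(t^s)$ for some $s>2$.

**Corollary 4.** *Let $F$ be exploring, $B\ge1$ and $d\ge\max(20,B^2)$. With constants depending only on $F$,*

$$1+\kappa_0\asymp\begin{cases}B^s\,d^{1-s/2}&\text{for order }s<2,\\ B^2\log(ed/B^2)&\text{for order }2,\\ B^2&\text{for order above }2.\end{cases}$$

**Limitations.** The two bounds in Theorem 2 differ by a factor of order $K^2/\eta$, so they do not determine the dependence on the number of actions. Exploration is used only in part (b), but it cannot be omitted there. Appendix B.6 gives an infinitely differentiable link that vanishes on a half-space and has price $\Omega(d)$.

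### 4.3 Consequences for Pessimistic Learning Principles

**Certificates for the Deployed Policy.** Suppose that $F$ is $\eta$-exploring and $0<J_0<\infty$. The proof of part (b) represents every $\pi_\theta$ exactly. Hence (1) holds simultaneously for all $\pi_\theta$ with $|\theta|\le B$, with $\mathrm{KL}$ replaced by $34KJ_0/\eta$. Its other terms are computed from $\pi_\theta$ directly, with no posterior sampling. For $d\ge20$, part (a) shows that no model improves the order of $1+\mathrm{KL}$ uniformly over the class.

**Oracle Inequalities.** When the variance term is of order one, PAC-Bayesian oracle inequalities bound the risk of the learned policy, up to constants in the penalty, by

$$\inf_{\mathbb Q}\Big\{R(\pi_{\mathbb Q})+\lambda+\frac{1+\mathrm{KL}}{\lambda n}\Big\},$$

with $\lambda$ fixed in advance. The guarantee of Gabbianelli et al. [2024] under uniform logging is an example. The best suboptimality guarantee of this form against our class is

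$$\rho_n=\inf_{\text{model},\,\lambda>0}\ \sup_{\text{env},\,|\theta|\le B}\ \inf_{\mathbb Q}\Big\{R(\pi_{\mathbb Q})-R(\pi_\theta)+\lambda+\frac{1+\mathrm{KL}}{\lambda n}\Big\}.$$

**Corollary 5.** *Fix an exploring link and a radius. As $n\to\infty$, uniformly over $d\ge n$,*

$$\rho_n\asymp\begin{cases}n^{-s/(s+2)}&\text{for order }s<2,\\ \sqrt{\log n/n}&\text{for order }2,\\ n^{-1/2}&\text{for order above }2.\end{cases}$$

For a link of order 1, this improves the Gaussian-smoothing rate $n^{-1/4}$ to $n^{-1/3}$ and shows that no prior goes further. Yet for a Lipschitz link under uniform logging, minimizing the unregularized IW estimator over the class has suboptimality $O(n^{-1/2})$, by vector contraction [Maurer, 2016]. Oracle inequalities of the above form therefore lose a polynomial factor on such classes.

### 4.4 Sketch of Proof for the Main Result

For the upper bound, we write $F$ as a telescoping sum of Gaussian convolutions $G_{t_j}g_j$, where $g_j$ has size about $2^{-j}$. The posterior picks level $j$ with probability of that order and perturbs $\theta$ at scale $t_j$. Fine scales are expensive but rarely used, and the average cost is (2).

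For the lower bound, we place the parameter and the features on a sphere and fix their inner product. We split the posterior density according to the size $L$ of its logarithm. A piece with $L\lesssim d$ contributes a function of the inner product that is smooth at scale $L^{-1/2}$, by hypercontractivity. A piece with $L\gtrsim d$ contributes a function that is nearly constant at scale $d^{-1/2}e^{-O(L/d)}$, by a two-point calculation. In both cases, the contribution to (2) is controlled by $L$ times the mass of the piece. These products sum to $O(1+\mathrm{KL})$.

## 5 Examples

We take $K=2$ and $F(u)=(f(z),1-f(z))$ with $z=u_1-u_2$. The orders below are verified in Appendix B.5.

### 5.1 Comparing Links

The table covers softmax, 1.5-entmax [Peters et al., 2019] and sparsemax [Martins and Astudillo, 2016]. The last two are constant outside the stated intervals. Each link is mixed with a fixed amount of uniform exploration, which does not change its order.

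| Link | $f(z)$ before mixing | Order | $1+\kappa_0$ | $\rho_n$ |
|---|---|---|---|---|
| softmax | $1/(1+e^{-z})$ | above 2 | $B^2$ | $n^{-1/2}$ |
| 1.5-entmax | $\frac12+\frac z8\sqrt{8-z^2}$ on $[-2,2]$ | 2 | $B^2\log(ed/B^2)$ | $\sqrt{\log n/n}$ |
| sparsemax | $\frac{1+z}2$ on $[-1,1]$ | 1 | $B\sqrt d$ | $n^{-1/3}$ |

### 5.2 Comparing Non-Linear IW Regularizations

Aouali et al. [2024] observe that a non-linear regularization does not commute with posterior averaging. We can still ask whether the regularized weight of the deployed policy is a posterior average of some other bounded weights.

Take a softmax policy and uniform logging, so that the first action has weight $w=2/(1+e^{-z})$. Representing a regularized weight $\hat w\in[0,2]$ by base weights in $[-1,3]$ is the same as representing the exploring link $f=(1+\hat w)/4$. Corollary 4 then separates two standard choices.

- The harmonic weight $\hat w=w/((1-\gamma)w+\gamma)$, with $0<\gamma\le1$, has order above 2. It satisfies $1+\kappa_0\asymp B^2$.
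- The truncated weight $\hat w=\min(w,M)$, with $0<M<2$, has order 1. It satisfies $1+\kappa_0\asymp B\sqrt d$.

## 6 Conclusion

We determined the KL budget that PAC-Bayesian mixtures need in order to compete with a class of score-based policies. One integral gives its dependence on the link, the dimension, the radius and the tolerance. Dimension-free prices begin at the space $B^2_{\infty,1}$.

Three restrictions remain. First, the sharp dependence on $K$ and $\eta$ is open. Second, the price is a worst case over environments, including their reference scores, so it does not cover priors adapted to the context distribution. Third, Corollary 5 concerns the value of oracle inequalities with fixed $\lambda$. It is not a lower bound on the actual risk of the policy that minimizes them.

# Supplementary Material

## A Extended Related Work

**Simulation.** Randomizing the level of a telescoping sum is the debiasing method of Rhee and Glynn [2015]. The closest analogue of our characterization is due to Holtz et al. [2011]. They relate the Hölder smoothness of $f$ to the tail of the number of $p$-coin tosses needed to simulate an $f(p)$-coin. Their sampler is restricted to coin tosses, whereas our hypothesis may encode the parameter in any way.

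**Communication.** A posterior sample can be viewed as a message from a party holding $\theta$ to a party holding $x$. Hadar et al. [2019] show that $k$ bits resolve a correlation to order $k^{-1/2}$, which is the scale of our small-$L$ pieces. The use of hypercontractivity against one-way messages follows Gavinsky et al. [2007] and, on the sphere, Klartag and Regev [2011]. Our two-point calculation is a form of the energy method for projections [Kaufman, 1968].

**PAC-Bayes.** Honavar et al. [2026] minimize the divergence over behaviorally equivalent posteriors for a given prior. We also optimize the prior and the hypothesis space. Audibert and Bousquet [2007] use several scales through chaining. This changes the form of the bound, so Corollary 5 does not apply to it.

## B Missing Proofs and Results

### B.1 Proof of Lemma 1

Costs lie in an interval of length one, so $R(\pi')-R(\pi)\le\|\pi'-\pi\|$. This gives "$\le$". Moreover, the supremum of $R(\pi')-R(\pi)$ over environments with one context and costs in $\{-1,0\}^K$ equals $\|\pi'-\pi\|$.

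For the reverse inequality, we may restrict both sides to $\mathrm{KL}\le k_0$. In the linear case, take $k_0=2/\gamma$ and compare with $\mathbb Q=\mathbb P$. The densities in a KL ball form a convex, closed and uniformly integrable subset of $L^1(\mathbb P)$, so they form a weakly compact set. In particular, $\mathrm{KL}$ is weakly lower semicontinuous.

On the convex set of finitely supported environments, the objective is affine in the environment. It is convex and weakly lower semicontinuous in the density. Under these conditions, the minimax theorem of Fan [1953] exchanges the supremum and the minimum. ∎

### B.2 Proof of Theorem 2(b)

Assume $J_{\varepsilon/4}<\infty$ and fix any $J>0$ with $J\ge J_{\varepsilon/4}$. Put $u_j=2^{-j}\eta/(9K)$, so that $\varepsilon\le u_0$.

**Step 1: the coarsest scale.** We have $I-G_t=\frac12D_t+\frac12(I-G_{\sqrt2t})$. Iterating this identity, as in Marchaud's inequality, and using the monotonicity of $\omega$ gives

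$$\max\{\omega(t),\|(I-G_t)F\|\}\le\sum_{i\ge0}2^{-i-1}\omega(2^{i/2}t)=\int_0^22^{-i(u)}\,\mathrm du .$$

Here $i(u)$ is the first $i$ with $\omega(2^{i/2}t)>u$, or $\infty$ if there is none. When it is finite, concavity of the logarithm gives

$$2^{-i(u)}\,\mathsf C(t)\le\mathsf C(2^{i(u)/2}t)\le\mathsf C(\sigma(u)).$$

The integral is therefore at most $\varepsilon/4+J/\mathsf C(t)$. Choose $t_0$ with $\mathsf C(t_0)=2J/u_0$. Then

$$\omega(t_0)\le u_0,\qquad\|(I-G_{t_0})F\|\le u_0.\tag{3}$$

**Step 2: a telescoping sum.** Let $N$ be the first $j$ with $u_j\le\varepsilon$, with $N=\infty$ if $\varepsilon=0$. For $j\ge1$, set $t_j=\min\{t_0,\sigma(u_j)\}$. These scales are positive and nonincreasing, and $\omega(t_j)\le u_j$.

Fix $j\ge1$. Write $X=G_{t_j}$ and $Y=G_r$ with $r^2=t_{j-1}^2-t_j^2$, so that $XY=G_{t_{j-1}}$. These operators commute, and expanding both sides verifies

$$(I-XY)^2-(I-X)^2=X\big[(I-XY)^2+(I-X)(I-Y)^2-Y^2(I-X)^2\big].$$

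Let $g_j$ be the bracket applied to $F$. Its coordinates sum to zero. Since $X$ and $Y$ are contractions,

$$G_{t_j}g_j=(D_{t_{j-1}}-D_{t_j})F,\qquad\|g_j\|\le4\omega(t_{j-1})\le8u_j .$$

Set $g_0=(2I-G_{t_0})F$, so that $G_{t_0}g_0=F-D_{t_0}F$. The partial sum up to index $m$ is then $F-D_{t_m}F$. Hence

$$\Big\|F-\sum_{j=0}^NG_{t_j}g_j\Big\|\le\varepsilon,\tag{4}$$

with uniform convergence when $N=\infty$.

**Step 3: valid base policies.** For $1\le j\le N$, let $p_j=8Ku_j$. Their sum $W$ is at most $8Ku_0<1$. Put $p_0=1-W$ and

$$f_j=\frac{\mathbf 1}K+\frac{g_j}{p_j}\quad(j\ge1),\qquad f_0=\frac{g_0-W\mathbf 1/K}{p_0}.$$

Each coordinate of a zero-sum vector $v$ is at most $\|v\|_{\rm tv}$ in absolute value. Thus $f_j$ takes values in $\Delta_K$ for $j\ge1$. By (3), every coordinate of $g_0$ is at least $\eta/K-u_0=8u_0\ge W/K$, so $f_0$ also takes values in $\Delta_K$. Moreover, $\sum_jp_jG_{t_j}f_j=\sum_jG_{t_j}g_j$.

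**Step 4: the model.** A hypothesis is a pair $h=(j,\vartheta)$ with $\vartheta\in\mathbb R^{K\times d}$, and

$$\pi_h(\cdot|b,\phi)=\big(G_{t_j\sqrt{1-|\phi|^2}}\,f_j\big)(b+\vartheta\phi).$$

Both $\mathbb P$ and $\mathbb Q_\theta$ choose $j$ with probability $p_j$. Given $j$, they draw

$$\vartheta\sim\mathcal N\Big(0,\big(t_j^2+\tfrac{B^2}{dK}\big)I\Big)\ \text{ under }\mathbb P,\qquad\vartheta\sim\mathcal N(\theta,t_j^2I)\ \text{ under }\mathbb Q_\theta .$$

Under $\mathbb Q_\theta$, the conditional law of $\vartheta\phi$ is $\mathcal N(\theta\phi,t_j^2|\phi|^2I_K)$. Therefore $\pi_{\mathbb Q_\theta}(\cdot|x)=\sum_jp_jG_{t_j}f_j(b+\theta\phi)$, and (4) gives $\|\pi_{\mathbb Q_\theta}-\pi_\theta\|\le\varepsilon$.

For $|\theta|\le B$, the divergence between the two Gaussians at level $j$ is at most $\mathsf C(t_j)$. Consequently,

$$D_{\rm KL}(\mathbb Q_\theta\|\mathbb P)\le\mathsf C(t_0)+8K\sum_{j=1}^Nu_j\,\mathsf C(\sigma(u_j))\le\frac{18KJ}\eta+16K\sum_{j=1}^N\int_{u_j/2}^{u_j}\mathsf C(\sigma(u))\,\mathrm du .$$

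The intervals have disjoint interiors and lie above $\varepsilon/4$. The right side is thus at most $34KJ/\eta$. ∎

### B.3 Proof of Theorem 2(a)

In this section, $d\ge20$ and $C$ denotes universal constants.

#### Averaging on the sphere

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to its uniform probability measure. For $|s|<1$, let $A_sf(y)$ be the average of $f$ over $\{\phi\in\mathbb S:y^\top\phi=s\}$. This is a self-adjoint Markov operator.

For real $m\ge2$, let $\beta_m^{-1}=\int_{-1}^1(1-u^2)^{(m-3)/2}\,\mathrm du$. Then $\beta_m$ increases with $m$, and standard gamma-function bounds give $m-2\le2\pi\beta_m^2\le m-1$. Let $U$ have density $\beta_{d-1}(1-u^2)^{(d-4)/2}$ on $(-1,1)$.

Write $q^{(\ell)}$ for the component of $q\in L^2(\mathbb S)$ in the spherical harmonics of degree $\ell$. We use two classical facts.

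- **Funk–Hecke and Laplace formulas** [Müller, 1966]. The operator $A_s$ multiplies $q^{(\ell)}$ by $\mathbb E(s+\mathrm i\sqrt{1-s^2}\,U)^\ell$.
- **Hypercontractivity** [Beckner, 1992]. For $0\le r\le1$, $\ \sum_\ell r^{2\ell}\|q^{(\ell)}\|_2^2\le\|q\|_{1+r^2}^2$.

**Lemma 6.** *Let $q\ge0$ be bounded, let $|f|\le1$, and put $\Gamma(s)=\langle q,A_sf\rangle$.*

*(i) There is a holomorphic $\Phi$ on the unit disc with $|\Phi(z)|\le\|q\|_{1+|z|^2}$ and $\Gamma(s)=\mathbb E\,\Phi(s+\mathrm i\sqrt{1-s^2}\,U)$.*

*(ii) $|\Gamma(s)-\Gamma(0)|\le3\sqrt d\,|s|\,\|q\|_{1+6/d}$.*

*Proof.* For (i), take $\Phi(z)=\sum_\ell z^\ell\langle q^{(\ell)},f^{(\ell)}\rangle$, whose coefficients are absolutely summable. The identity follows from the first fact. The bound follows from Cauchy–Schwarz and the second fact.

For (ii), the bound $|\Gamma|\le\|q\|_1$ settles the case $ds^2>1/2$. Assume $ds^2\le1/2$. Draw $\phi$ uniformly. Given $\phi$, draw $y$ and $y'$ independently and uniformly subject to $y^\top\phi=s$ and $y'^\top\phi=s'$. Then $\langle A_sq,A_{s'}q\rangle=\mathbb E\,q(y)q(y')$.

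The law of $(y,y')$ is rotation invariant, and $r=y^\top y'$ is distributed as $ss'+\sqrt{(1-s^2)(1-s'^2)}\,U$. For an independent uniform pair, $r$ has density $\beta_d(1-r^2)^{(d-3)/2}$. Dividing the two densities shows that $(y,y')$ has the following density relative to such a pair:

$$k_{s,s'}(r)=\frac{\beta_{d-1}}{\beta_d\sqrt{1-r^2}}\cdot\frac{\Big(1-\frac{s^2+s'^2-2rss'}{1-r^2}\Big)_+^{(d-4)/2}}{\big((1-s^2)(1-s'^2)\big)^{(d-3)/2}}.$$

We have $(1-s^2)^{-(d-3)}\le1+2ds^2$, and $(1-a)_+^{(d-4)/2}\ge1-da/2$ for $a\ge0$. Hence

$$k_{s,s}(r)-2k_{s,0}(r)+k_{0,0}(r)\le\frac1{\sqrt{1-r^2}}\Big(2ds^2+\frac{ds^2}{1-r^2}\Big)\le\frac{3ds^2}{(1-r^2)^{3/2}}.$$

Let $p=(d-3)/3$. For fixed $y$, the $L^p$ norm of $(1-r^2)^{-3/2}$ in $y'$ equals $(2\beta_d)^{1/p}\le2$. The conjugate exponent is $1+3/(d-6)\le1+6/d$. Since $q\ge0$, Hölder's inequality gives

$$\|A_sq-A_0q\|_2^2\le6ds^2\,\|q\|_1\|q\|_{1+6/d}\le6ds^2\,\|q\|_{1+6/d}^2 .$$

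Finally, $|\Gamma(s)-\Gamma(0)|=|\langle A_sq-A_0q,f\rangle|\le\|A_sq-A_0q\|_2$. ∎

#### From a KL budget to smoothness

Assume $\kappa_\varepsilon<\infty$, and fix $k>\kappa_\varepsilon$ and $\varepsilon'>\varepsilon$. By Lemma 1, some model has posteriors $\mathbb Q_\theta$ with divergence at most $k$ and $\|\pi_{\mathbb Q_\theta}-\pi_\theta\|\le\varepsilon$.

Partition the parameter ball into finitely many small Borel cells and use one posterior on each cell. By uniform continuity of $F$, we can keep the error below $\varepsilon'$. The densities are now jointly measurable in $(\theta,h)$.

For a unit vector $v\in\mathbb R^K$ and $\tau>0$, define

$$E_v(\tau)=\sup_{b\in\mathbb R^K}\ \inf_T\ \sup_{|s|\le\tau}\|F(b+Bsv)-T(s)\|_{\rm tv},$$

where $T$ ranges over $\mathbb R^K$-valued polynomials of degree at most two. Steps 1–3 prove that

$$\int_0^\infty(E_v(\tau)-\varepsilon')_+\min\{d,\tau^{-2}\}\,\frac{\mathrm d\tau}\tau\le C(1+k).\tag{5}$$

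**Step 1: splitting the density.** For $y\in\mathbb S$, let $q_h(y)$ be the value at $h$ of $\mathrm d\mathbb Q_\theta/\mathrm d\mathbb P$ for $\theta=Bvy^\top$. Put $L_j=2^j$ for $j\ge0$ and $L_{-1}=-\infty$. Define

$$q_{h,j}=q_h\,\mathbf 1\{L_{j-1}<\log q_h\le L_j\},\qquad m_j=\mathbb E_{h\sim\mathbb P}\|q_{h,j}\|_1,\qquad M_j=m_j+e^{-L_j}.$$

Since $q\log_+q\le q\log q+1/e$, we have $\sum_jm_jL_j\le1+2(k+1/e)$. Therefore

$$\sum_jM_jL_j\le3(1+k).\tag{6}$$

For $1\le\alpha\le2$, Jensen's inequality and $M_j\ge e^{-L_j}$ give

$$\mathbb E_{\mathbb P}\|q_{h,j}\|_\alpha\le\big(M_je^{(\alpha-1)L_j}\big)^{1/\alpha}=M_j\big(e^{L_j}/M_j\big)^{1-1/\alpha}\le M_j\,e^{2(\alpha-1)L_j}.\tag{7}$$

Fix $b$, and define the $\mathbb R^K$-valued functions

$$\Gamma_j(s)=\mathbb E_{h\sim\mathbb P}\big\langle q_{h,j},\,A_s[\phi\mapsto\pi_h(\cdot|b,\phi)]\big\rangle .$$

They satisfy $\|\Gamma_j(s)\|_{\rm tv}\le m_j$. Their sum is the average of $\pi_{\mathbb Q_\theta}(\cdot|b,\phi)$ over pairs with $y^\top\phi=s$. For each such pair, $\theta\phi=Bsv$. Thus

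$$\Big\|F(b+Bsv)-\sum_j\Gamma_j(s)\Big\|_{\rm tv}\le\varepsilon'\qquad(|s|<1).\tag{8}$$

The numbers $M_j$ do not depend on $b$, so the estimates below are uniform in $b$. We apply Lemma 6 to $f(\phi)=\sum_a\xi_a\pi_h(a|b,\phi)$, where $\xi\in\{-1,1\}^K$. Maximizing over $\xi$ turns scalar bounds into bounds in $\|\cdot\|_{\rm tv}$.

**Step 2: levels with $L=L_j\le d/16$.** Average Lemma 6(i) over $h$ and use (7). This gives a holomorphic $\Phi_j$ on the unit disc with

$$\xi^\top\Gamma_j(s)=\mathbb E\,\Phi_j(z(s)),\qquad z(s)=s+\mathrm i\sqrt{1-s^2}\,U,\qquad|\Phi_j(z)|\le M_je^{2L|z|^2}.$$

Let $|s|\le1/(2\sqrt L)$. Then $1-|z(s)|\ge\frac12(1-s^2)(1-U^2)\ge\frac38(1-U^2)$. The closed disc of radius $(1-U^2)/(4\sqrt L)$ around $z(s)$ therefore lies inside the unit disc. Its points satisfy $|\zeta|^2\le2U^2+1/L$. Cauchy's estimates give, for $i=1,2,3$,

$$|\Phi_j^{(i)}(z(s))|\le CM_jL^{3/2}(1-U^2)^{-3}e^{4LU^2}\le CM_jL^{3/2}(1-U^2)^{-3-4L}.$$

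The last factor has bounded expectation:

$$\mathbb E(1-U^2)^{-3-4L}=\frac{\beta_{d-1}}{\beta_{d-7-8L}}\le\Big(\frac{d-2}{d/2-9}\Big)^{1/2}\le\sqrt{18}.$$

The first three derivatives of $z(s)$ are uniformly bounded for $|s|\le1/2$. Differentiating under the expectation gives $\|\Gamma_j'''(s)\|_{\rm tv}\le CM_jL^{3/2}$.

Approximate $\Gamma_j$ on $[-\tau,\tau]$ by its quadratic Taylor polynomial if $\tau\le1/(2\sqrt L)$, and by zero otherwise. The error is at most

$$e_j(\tau)=CM_j\min\{1,\tau^3L^{3/2}\},\qquad\text{and}\qquad\int_0^\infty e_j(\tau)\,\tau^{-3}\,\mathrm d\tau\le CM_jL .$$

**Step 3: levels with $L=L_j>d/16$.** Put $\tau_j=d^{-1/2}e^{-12L/d}$. Lemma 6(ii) and (7) give $\|\Gamma_j(s)-\Gamma_j(0)\|_{\rm tv}\le3M_j|s|/\tau_j$.

On $[-\tau,\tau]$, the function $\Gamma_j$ is thus within $e_j(\tau)=3M_j\min\{1,\tau/\tau_j\}$ of a constant. Splitting the integral at $\tau_j$ and at $d^{-1/2}$ yields

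$$\int_0^\infty e_j(\tau)\min\{d,\tau^{-2}\}\,\frac{\mathrm d\tau}\tau=3M_j\Big(d+12L+\frac d2\Big)\le108M_jL .$$

The series in (8) converges uniformly, and distance to the quadratic polynomials is subadditive. Hence $E_v(\tau)\le\varepsilon'+\sum_je_j(\tau)$ for $\tau<1$. For $\tau\ge1$, we use $E_v\le1$. Together with (6), this proves (5).

**Step 4: averaging over directions.** Let $Z\sim\mathcal N(0,I_K)$ and $\psi(r)=F(b+rZ)$. By symmetry of $Z$,

$$D_tF(b)=\mathbb E\Big[\psi(0)-\psi(t)-\psi(-t)+\tfrac12\psi(\sqrt2t)+\tfrac12\psi(-\sqrt2t)\Big].\tag{9}$$

The bracket vanishes on polynomials of degree at most three, and its coefficients have total absolute value 4. Since $E_v$ is nondecreasing,

$$(\omega(t)-4\varepsilon')_+\le4\,\mathbb E\Big(E_{Z/|Z|}\big(\sqrt2\,t|Z|/B\big)-\varepsilon'\Big)_+ .$$

The fraction in (2) is at most $\min\{dK,B^2/t^2\}$. Substitute $\tau=\sqrt2\,t|Z|/B$ and use

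$$\min\{dK,\,2|Z|^2\tau^{-2}\}\le(K+2|Z|^2)\min\{d,\tau^{-2}\}.$$

Then (5) and $\mathbb E|Z|^2=K$ give $J_{4\varepsilon'}\le CK(1+k)$. Let $\varepsilon'\downarrow\varepsilon$, by monotone convergence, and then let $k\downarrow\kappa_\varepsilon$. ∎

### B.4 Proofs of the Corollaries

**Corollary 3.** The fraction in (2) is within a factor of two of $\min\{dK,B^2/t^2\}$. The range $t\ge1$ contributes at most $B^2$. For fixed $d$, the fraction is bounded above and away from zero on $(0,1]$. As $d\to\infty$, it increases to $B^2/t^2$. Both claims follow from Theorem 2 and monotone convergence. ∎

**Corollary 4.** For order $s\le2$, we have $\omega(t)\asymp\min\{t,1\}^s$. With $t_*=B/\sqrt d\le1$,

$$J_0\asymp d\,t_*^s+B^2\int_{t_*}^1t^{s-3}\,\mathrm dt+B^2 .$$

This gives the first two cases. For order above 2, $J_0\le B^2\int_0^\infty\omega(t)t^{-3}\,\mathrm dt=O(B^2)$.

If $\omega$ vanished identically, the first inequality of Appendix B.2 would give $G_tF=F$ for all $t$. Since $\nabla G_tF=O(1/t)$, the link would be constant. Hence $\omega$ is eventually positive, and the range $t\ge1$ contributes $\Omega(B^2)$. ∎

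**Corollary 5.** Let $\varepsilon_n=\inf\{\varepsilon>0:1+\kappa_\varepsilon\le n\varepsilon^2\}$. Taking $\lambda=\varepsilon$ in the definition of $\rho_n$ gives $\rho_n\le3\varepsilon_n$.

Conversely, let $\rho>\rho_n$. By Lemma 1, there are a model and a $\lambda$ such that each $\theta$ has a posterior with

$$\|\pi_{\mathbb Q}-\pi_\theta\|+\lambda+\frac{1+\mathrm{KL}}{\lambda n}\le\rho .$$

All three terms are nonnegative, so $1+\kappa_\rho\le\rho\lambda n\le n\rho^2$. Hence $\varepsilon_n\le\rho_n\le3\varepsilon_n$.

For order $s\le2$, we have $\sigma(u)\asymp u^{1/s}$ as $u\to0$. Whenever $\varepsilon$ is small and $\varepsilon^{-2/s}\le d$, (2) and Theorem 2 give

$$1+\kappa_\varepsilon\asymp\varepsilon^{1-2/s}\quad(s<2),\qquad1+\kappa_\varepsilon\asymp\log(1/\varepsilon)\quad(s=2).$$

For large $n$ and $d\ge n$, these conditions hold at any fixed multiple of the claimed rate. Comparing with $n\varepsilon^2$ proves the first two cases. For order above 2, $1\le1+\kappa_\varepsilon\le1+\kappa_0=O(1)$. ∎

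### B.5 Orders of the Examples

By (9) and Taylor's theorem, we have $\omega(t)=O(t)$ if $f$ is Lipschitz and $\omega(t)=O(t^2)$ if $f'$ is Lipschitz. If the fourth derivative is bounded, then $\omega(t)=O(t^4)$. This gives all the required upper bounds.

For the lower bounds, suppose that $s\in\{1,2\}$ and

$$f(z_0+z)=T(z)+a\,z_+^s+o(|z|^s)\qquad(z\to0),$$

with $T$ affine and $a\ne0$. Let $\zeta=Z_1-Z_2$. By dominated convergence, the first coordinate of $t^{-s}D_tF$ at $u_1-u_2=z_0+tz$ tends to

$$a\big[z_+^s-2\,\mathbb E(z+\zeta)_+^s+\mathbb E(z+\sqrt2\,\zeta)_+^s\big].$$

For sufficiently negative $z$, the last Gaussian tail dominates, so the limit is nonzero. Hence $\omega(t)=\Omega(t^s)$.

The expansion holds with $s=1$ for sparsemax at $z_0=-1$, and for the truncated weight at the point where $w=M$. It holds with $s=2$ for 1.5-entmax at $z_0=-2$. ∎

### B.6 Exploration Cannot Be Omitted

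Let $K=2$, with $f(z)=e^{-1/z}$ for $z>0$ and $f(z)=0$ otherwise. All derivatives of $f$ are bounded, so $J_0=O(B^2)$ uniformly in $d$.

Choose $N=e^{\Omega(d)}$ unit vectors $y_i$ with pairwise inner products at most $1/2$. Let $\theta_i$ have rows $By_i^\top$ and $0$, and let $x_i=((-B/2,0),y_i)$. Then $\pi_{\theta_j}(1|x_i)$ equals $f(B/2)$ if $i=j$, and zero otherwise.

Suppose that posteriors $\mathbb Q_i$, with densities $q_i$, represent these policies exactly. Define

$$\mathcal H_i=\{h:q_i(h)>0,\ \pi_h(1|x_i)>0\}.$$

Then $\mathbb Q_i(\mathcal H_i)\ge f(B/2)$, and $\mathbb Q_j(\mathcal H_i)=0$ for $j\ne i$. These sets are therefore disjoint up to $\mathbb P$-null sets, so one of them has prior mass at most $1/N$. For that index, data processing gives

$$D_{\rm KL}(\mathbb Q_i\|\mathbb P)\ge f(B/2)\log N-\log2 .$$

By Lemma 1, $\kappa_0=\Omega(d)$ for every fixed $B>0$. ∎
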